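# The 1/t relaxation law for parallel dynamics of a lightly loaded Little–Hopfield network with self-coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study zero-temperature parallel dynamics of the Little–Hopfield network with M = αN patterns and a self-coupling γ ∈ [α, 1]. This range includes the Hebb matrix with its diagonal retained. The network starts at a stored pattern, and the limit N → ∞ is taken first. For every sufficiently small fixed α > 0 we prove that the main overlap approaches its limit as 1/t, up to logarithmic factors. The fraction of neurons that have yet to make their last flip obeys the same law. The case γ = 0 is not covered.

## 1. Introduction

In this paper we determine the exponent with which a Little–Hopfield (LH) network [1] with self-coupling relaxes from a stored pattern at small extensive load. The obstacle is feedback: the field on a neuron depends on its entire history, so the number of order parameters grows with time.

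The first steps of the parallel dynamics were calculated in [2]. Patrick and Zagrebnov [3] split the feedback noise into a Gaussian part and a memory part, and closed the recursion by assuming these to be independent. Schemes that retain their dependence are given in [4, 5]. Two problems raised at the end of [3] are not settled by any finite-time recursion. One is the behaviour of the main overlap as t → ∞. The other is the way in which the flips of an individual neuron come to an end.

Komlós and Paturi [6] proved that at small α a small neighbourhood of the pattern is reached in a bounded number of steps. This leaves open the motion inside that neighbourhood. Recent simulations with zero diagonal show rapid settling at small load, and power laws from random initial states [7].

For spin glasses, slow zero-temperature relaxation is attributed to marginal stability [8, 9]. Eastham, Blythe, Bray and Moore [10] modelled it by a diffusion of the local stabilities driven by the flips. Huang and Sellke [11] proved that broad classes of algorithms cannot reach gapped states. A decay t⁻² of the activity was found by Sollich, Olivier and Bresch [12] in the Hébraud–Lequeux model, a Markovian diffusion with similar feedback. We know of no earlier proof of a relaxation exponent, with bounds in both directions, for a zero-temperature network at extensive load.

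Our aim is to prove such a law. We allow a self-coupling, as in [13], and use its positivity to make repeated flips rare.

The diffusion picture of [10] suggests the following heuristic. A fraction p of flips moves every field by a Gaussian step of size √p, so the flipped mass serves as the clock of a Brownian motion. The density of fields at the threshold is of order √p. A first-passage equation shows that this density is also proportional to the mass V that has yet to flip. Hence p ≈ V² and V ≈ 1/t. The actual field is not Markovian, and at every scale its memory is of the same order as the effect just described. Much of the proof consists in showing that these contributions cancel.

In section 2 we state the result and derive the single-neuron process. Section 3 introduces a frozen auxiliary dynamics. In section 4 we bound the flip rate from above, and in section 5 from below. Section 6 contains concluding remarks.

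## 2. The problem and the single-neuron process

Let the ξᵢᵖ = ±1 be independent and symmetric, and let M/N → α. The dynamics is

$$s_i(t+1)=\operatorname{sign}\Big[\frac1N\sum_{j\ne i}\sum_{p\le M}\xi_i^p\xi_j^p s_j(t)+\gamma s_i(t)\Big],\qquad s(0)=\xi^1. \tag{1}$$

For γ = α this is asymptotically the full Hebb matrix. We use the following almost sure limits as N → ∞, which exist by lemma 2.1.

- $m_t$ is the overlap of s(t) with ξ¹.
- $p_t$ is the fraction of neurons with $s_i(t)\ne s_i(t-1)$.
- $Q_t$ is the fraction of neurons that flip in (t, t′], with t′ → ∞ taken after N → ∞.

Put $V_t=\sum_{j>t}p_j$.

**Theorem.** *There are absolute constants α₀ > 0 and C with the following property. If 0 < α ≤ α₀ and α ≤ γ ≤ 1, then $m_\infty=\lim m_t$ exists, and for some κ = κ(α, γ) > 0 and all t ≥ 3,*

$$\frac{\kappa}{t\log^Ct}\le V_t\le\frac{\log^2t}{t},\qquad V_t\le m_t-m_\infty\le2V_t,\qquad \tfrac12V_t\le Q_t\le V_t. \tag{2}$$

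*Moreover $p_{t+1}\ge(V_t/\log V_t)^2$ for every t ≥ 0.*

We work with the process

$$s_0=1,\quad s_{t+1}=\operatorname{sign}h_t,\quad h_t=m_t+\varphi_t+O_t+\gamma s_t,\quad O_t=\alpha\sum_{j<t}R_{tj}s_j. \tag{3}$$

Here φ is a centred Gaussian sequence, and

$$m_t=Es_t,\quad \mathsf C_{tj}=Es_ts_j,\quad R=(1-G)^{-1},\quad \operatorname{Cov}\varphi=\alpha R\,\mathsf C R^{T}. \tag{4}$$

The response $G_{tj}$, j < t, is the derivative of $Es_t$ under a shift of $\varphi_j$, with m and R held fixed. These equations are solved recursively in t. They are the generating-functional equations of [5].

Let $\mathcal F_t=\sigma(\varphi_0,\dots,\varphi_t)$. If $\mathsf C$ is nonsingular up to time t, then $\varphi_t$ has positive variance given $\mathcal F_{t-1}$. So $h_t$ has no atom, and $s_{t+1}$ takes both values with positive conditional probability. By induction, $\mathsf C$ is always nonsingular and every $p_t$ is positive.

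**Lemma 2.1.** *For fixed t, the empirical law of $(\xi_i^1s_i(j))_{j\le t}$ converges almost surely to the law of $(s_j)_{j\le t}$.*

*Proof.* A gauge transformation makes ξ¹ ≡ 1. Let A be the matrix with entries $\xi_i^p/\sqrt N$, p ≥ 2. Consider the iteration u⁰ ≡ 1,

$$z^t=Au^t-\sum_{j<t}G_{tj}v^j,\quad v^t=\sum_{j\le t}R_{tj}z^j,\quad y^t=A^Tv^t-\alpha\sum_{j\le t}R_{tj}u^j,\quad u^{t+1}=F_{t+1}(y^0,\dots,y^t),$$

with Lipschitz functions F applied coordinatewise. We use the universal state evolution for rectangular matrices with independent entries [14]. Suppose that $G_{tj}=E\partial_jF_t(\varphi)$, that $\mathsf C_{tj}=EF_t(\varphi)F_j(\varphi)$ is nonsingular, and that Cov φ = αR𝖢Rᵀ. Then the empirical law of $(y^0,\dots,y^t)$ converges almost surely, in Wasserstein-2 distance, to that of $(\varphi_0,\dots,\varphi_t)$.

Following the reduction in [15], define F by (3) and (4) with sign x replaced by max(−1, min(1, x/δ)). Since $v^t=Au^t$, we have $A^TAu^t-\alpha u^t=y^t+\alpha\sum_{j<t}R_{tj}u^j$. Thus u follows the smoothed version of (1), up to errors vanishing as N → ∞.

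Gaussian integration by parts expresses G through $E[s_t\varphi_j]$ and the inverse covariance. Since $h_t$ has no atom, induction shows that the smoothed process and its parameters converge to (3) and (4) as δ → 0. A second induction, using also the boundedness of ‖A‖, gives $\lim_{\delta\to0}\limsup_N N^{-1}|u^t-s(t)|^2=0$. ∎

If the rows of G up to time t are nonnegative, then so are those of R, and $s_{t+1}$ is nondecreasing in φ. Hence G, R ≥ 0 at all times. With δ₀ = 1 and $\delta_i=s_i-s_{i-1}$,

$$O_t=\sum_i c_{t,i}\delta_i,\qquad 0\le c_{t,i}=\alpha\sum_{i\le j<t}R_{tj}\le c_{t,0}. \tag{5}$$

From now on norms are those of L². Let $\mathcal S_t$ be the span of $s_0,\dots,s_t$, with orthogonal projection $P_t$, and let 𝒮 be the closed span of all the $s_t$. Let $\Pi_t$ and Π be the projections on the corresponding spans of the $\varphi_t$.

Integration by parts gives $\Pi s_t=\sum_jG_{tj}\varphi_j$. By (4), $\zeta s_t=\alpha^{-1/2}(\varphi_t-\Pi s_t)$ defines an isometry ζ, which maps $\mathcal S_t$ onto the range of $\Pi_t$. Writing $\varphi(F)=\sqrt\alpha\,\zeta F+\Pi F$, we obtain

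$$\varphi_t=\varphi(s_t),\qquad O_t=\sqrt\alpha\,\zeta^{-1}\Pi s_t. \tag{6}$$

If |F| ≤ 2 and P(F ≠ 0) ≤ u ≤ ½, testing against a unit Gaussian variable gives

$$\|\Pi F\|\le Cu\sqrt{\log(1/u)}. \tag{7}$$

## 3. Frozen auxiliary dynamics

The constants c and C are absolute, and α is as small as needed. Let $g_v$ be the centred normal density of variance v, and Φ the standard normal distribution function. Put

$$\varepsilon=p_1=\Phi\big(-(1+\gamma)/\sqrt\alpha\big),\qquad w(j,t)=\sum_{j<i\le t}p_i,\qquad v_j=4\alpha V_j,\qquad p_0=1 .$$

Note that log(1/ε) ≍ 1/α. The *stability* is $X_j=s_jh_j$. A flip is *decided* at time j when $X_j<0$, an event of probability $p_{j+1}$. We write $E_j[\,\cdot\,]=E[\,\cdot\,;X_j<0]$, and $A_j$ for the event that a flip occurs after time j.

For u ≤ 3ε put L = log(1/u), and put $L_j=\log(1/V_j)$. *At scale u*, the notation a ≺ b means $|a|\le L^Cb$. A quantity or an event is *negligible* if its size or probability is at most $Ce^{-cL^2}$. Powers of 1/α are absorbed by ≺.

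By (6), $\|\varphi_t-\varphi_j\|^2\le Cw(j,t)$. The Sudakov–Fernique and Gaussian concentration inequalities [16] therefore give, whenever w(j, t) ≤ u,

$$P\big(\max_{j\le i\le t}|\varphi_i-\varphi_j|>\lambda\sqrt u\big)\le Ce^{-c\lambda^2}. \tag{8}$$

**Lemma 3.1.** *At scale ε we have $V_0\le2\varepsilon$, $V_1\prec\varepsilon^{3/2}$ and $\sup_tc_{t,0}\prec\varepsilon$. If w(j, t) ≤ u ≤ 3ε, the number 𝒩 of flips decided in [j, t] satisfies*

$$E(\mathcal N-1)^+\le Ce^{-c\alpha^2/u}. \tag{9}$$

*Proof.* Suppose that w(0, t) ≤ 2ε. For i ≤ t, (6) and (7) give $\|O_i\|\prec\varepsilon$. With probability at least ½ there is no flip up to time t, and then $O_i=c_{i,0}$. Thus $|O_i|\le c_{i,0}\prec\varepsilon$. Also $1-m_i\le4\varepsilon$.

Between two consecutive decisions to flip, $m+\varphi+O$ changes by at least 2γ, so φ changes by at least γ. Place time i at the point w(0, i) and subdivide the window dyadically. Then 𝒩 − 1 is at most the number of dyadic intervals containing two decisions. By (8), its positive part has mean at most $\sum_{l\ge0}C2^le^{-c\gamma^22^l/u}$. This gives (9) up to time t.

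Outside a negligible event, a flip decided by time t requires $X_0\le L^C\sqrt\varepsilon$. The density of X₀ near zero is ≺ ε. Hence $w(0,t+1)\le\varepsilon+L^C\varepsilon^{3/2}$, which closes the induction. ∎

In particular $s_t$ and $\varphi_t$ converge almost surely and in L². We define $c_{\infty,i}$ as the limit of $c_{t,i}$ along one subsequence that works for all i.

The proof proceeds by excluding a first failure. Let

$$n=\min\{j\ge0:\ p_{j+1}<(V_j/L_j)^2\}. \tag{10}$$

Clearly n ≥ 1, and we shall prove that n = ∞. Put $\nu=V_n$ if n is finite. Otherwise let ν ∈ (0, V₁] be arbitrary. A scale u is *admissible* if $\nu^{100}\le u\le3\varepsilon$. All constants below are independent of n and ν.

For $F=\sum a_i\delta_i$ write $F_{\le l}=\sum_{i\le l}a_i\delta_i$. At scale u, let J be the first index with $V_J\le L^{-5}$. The neuron is *idle at j* if it has flipped in (J, j].

**Lemma 3.2.** *For l ≤ n we have $\|F_{\le l}\|\le2\|F\|$, so this truncation extends to 𝒮. At an admissible scale, $F_{\le\min(j,J)}\prec\|F\|$ pointwise. Outside one negligible event, every $F\in\mathcal S_j$ equals $F_{\le\min(j,J)}$ on $A_j$.*

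*Proof.* Let $p_{ii'}$ be the probability of flips at both i and i′. For 1 ≤ i ≤ n, (9) and (10) give $\sum_{i'>i}p_{ii'}\le p_i^2$. Consider the Gram matrix of the vectors $\delta_i/\|\delta_i\|$, i ≤ l, either on the whole space or restricted to $A_l^c$. Its squared off-diagonal entries are at most $p_{ii'}/p_i$ for 1 ≤ i < i′, and at most $p_{i'}$ in row zero. So it is within C√ε of the identity. Since $F=F_{\le l}$ on $A_l^c$, we obtain the first assertion, and also $\sum_{i\le l}a_i^2p_i\le C\|F\|^2$.

Admissibility gives J ≤ n. By (10), $p_i\ge L^{-11}$ for i ≤ J, and hence $J\le L^{11}$. This proves the pointwise bound. Finally, two flips after time J form a negligible event by (9). ∎

The *frozen dynamics* holds the neuron in the state $s_j$ from time j on, keeping the noise and all deterministic coefficients. Its stability at time t, for j ≤ t ≤ ∞, is

$$X_t^{(j)}=s_j\big(m_t+\varphi_t+(O_t)_{\le j}\big)+\gamma .$$

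It agrees with $X_t$ until the next flip. Given $\mathcal F_j$, it is Gaussian. We denote its mean by $Y_j^t$, and its variance, which is deterministic, by $W_j^t=\|(1-\Pi_j)\varphi_t\|^2$.

**Lemma 3.3.** *Fix t ≤ ∞ and an admissible scale u, and consider all j ≤ t with w(j, t) ≤ u.*

*(a) We have $\|P_j(s_t-s_j)\|+\|\Pi_j(\varphi_t-\varphi_j)\|\prec u$ and $W_j^t-4\alpha w(j,t)\prec u^{3/2}$.*

*(b) Outside one negligible event, $\Pi_j(\varphi_t-\varphi_j)\prec u$ for all these j. Outside the same event, a neuron idle at j has $X_i^{(j)}\ge\gamma$ for all i ≥ j, and a neuron not idle at j has $Y_j^t-X_j\prec u$.*

*(c) If $V_j=u$, there is a Brownian motion B, independent of $\mathcal F_j$ on an enlarged space, such that outside a negligible event*

$$\sup_{i\ge j}|s_j(\varphi_i-\varphi_j)-B(v_j-v_i)|\prec u.$$

*For a neuron not idle at j, the same holds with $X_i^{(j)}-X_j$ in place of $s_j(\varphi_i-\varphi_j)$.*

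*Proof.* (a) Put $\Delta=s_t-s_j$. Lemma 3.2 gives E[ΔF] ≺ u‖F‖ for $F\in\mathcal S_j$, the negligible event being handled by the Cauchy–Schwarz inequality. The remaining statements follow from (6) and (7), since ‖Δ‖² − 4w(j, t) is negligible.

(b) Divide the indices into $Cu^{-2}$ consecutive groups, within each of which $V_j$ and $W_j^t$ vary by at most u³. Apply (a) and a union bound at one index per group. Within groups use (8) and the independence of the increments of $j\mapsto\Pi_j\varphi_t$.

An idle neuron has $s_j(m_i+\varphi_i+O_i)>\gamma$ at the time i ≥ J of its last decision. So its frozen stability stays above γ unless φ oscillates by γ/2 after time J. For a neuron that is not idle, the change of the memory term is $(O_t-O_j)_{\le\min(j,J)}\prec\|O_t-O_j\|\prec u$.

(c) Take one index i from each group, and put $\Delta_i'=s_i-s_j$. Add to the vector $(\sqrt\alpha\,\zeta(1-P_j)\Delta'_i)$ an independent copy of $(\sqrt\alpha\,\zeta P_j\Delta'_i)$. The sum is independent of $\mathcal F_j$, and each coordinate is within ≺ u of $\varphi_i-\varphi_j$. By (9), its covariance differs negligibly from that of $(B(v_j-v_i))$. The dimension is polynomial in 1/u, so taking square roots of the covariance matrices couples the two vectors with negligible error. Fill in the groups by (8), and multiply B by $s_j$. ∎

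## 4. First-passage identity and an upper bound for the flip rate

The following identity is a version of Fortet's first-passage equation [17].

**Lemma 4.1.** *Let 1 ≤ k ≤ t ≤ ∞, with k finite and w(k − 1, t) admissible. Put $\tilde Y_j^t=2\gamma+2c_{t,j+1}-Y_j^t$. Then $X_t^{(k)}$ has the continuous density*

$$f_t^{(k)}(x)=q_t(x)+\sum_{j<k}E_j\,g_{W_j^t}(x-\tilde Y_j^t)-\sum_{j<k}E_j\,g_{W_j^t}(x-Y_j^t), \tag{11}$$

*where $q_t$ is the normal density of $X_t^{(0)}$. The sum $\bar q$ of the first two terms satisfies $|\bar q'|,|\bar q''|\le1$ on |x| ≤ γ/2.*

*Proof.* By (5), $X_t^{(j+1)}$ equals $X_t^{(j)}$ if $X_j\ge0$, and equals $2\gamma+2c_{t,j+1}-X_t^{(j)}$ otherwise. Condition on $\mathcal F_j$ and sum over j.

On |x| ≤ γ/2 the derivatives of $q_t$ are exponentially small in 1/α. Group the terms of the first sum by the dyadic scale of w(j, t). By lemma 3.3(b) and (9), all but a negligible mass of the flips at each scale have $\tilde Y_j^t\ge\gamma$. So each scale contributes negligibly. ∎

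We write $f_t=f_t^{(t)}$ for the density of $X_t$. We shall also use a consequence of Mills' inequality. If X = y + σZ, with Z standard normal and independent of y, then for λ ≥ 1 its density satisfies

$$\sigma f(x)\le C\lambda P(X<x)+e^{-\lambda^2/2}. \tag{12}$$

Put

$$r_j=p_j/V_j,\qquad S_j=4\alpha E_j\big[|X_j|\,g_{v_j}(X_j)\big]/v_j,\qquad j_0=\lceil\log_2\log(1/\varepsilon)\rceil .$$

**Lemma 4.2.** *We have $V_{j_0}\ge\varepsilon^3$. For j ≥ j₀:*

*(a) If $p_j\ge\nu^{30}$, then $p_{j+1}\ge cp_j$. Hence $V_j\ge cV_{j-1}$ and $r_j\le C$ whenever $V_{j-1}\ge2\nu^{30}$.*

*(b) $E_j\min(X_j^2,1)\le C(\alpha p_jp_{j+1}+\nu^{15}p_j)$.*

*(c) If $p_j\ge\nu^{29}$ and $p_{j+2}\le Kp_{j+1}$ for a constant K, then $S_j\ge c_Kr_j^{3/2}$.*

*Proof.* Every $\varphi_i$ has regression coefficient at least ½ on φ₀. Given the components orthogonal to φ₀, the field $h_j$ therefore increases in φ₀ at rate at least ½. So $P(|h_j|\le x)\le Cx/\sqrt\alpha$.

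On $\{X_j<0\}$, the overshoot $|X_j|$ is at most the modulus of the last increment of m + φ + O. That increment has norm at most $C\sqrt{p_j}$. Hence $p_{j+1}\le Cx/\sqrt\alpha+Cp_j/x^2$ for every x > 0, and $p_j\ge c\alpha p_{j+1}^3$.

Suppose that j ≥ 1 and $p_{j+1}\ge\nu^{30}$. Then $p_j$ is admissible. By lemma 3.3,

$$X_j=y+\sigma_jZ,\qquad \sigma_j^2=W_{j-1}^j\asymp\alpha p_j,$$

where y is $\mathcal F_{j-1}$-measurable and $y\ge-\sigma_j$ outside a negligible event. This also holds for j = 0, with y = 1 + γ and σ₀² = α.

For such y, the normal density on $[0,\sigma_j]$ is at least $c\Phi(-y/\sigma_j)/\sigma_j$. It is also at least c times its value at any negative point. Moreover, a neuron with $0\le X_j\le\sigma_{j+1}$ decides to flip at the next step with probability at least c. Up to terms negligible at the scales $p_j$ and $p_{j+1}$, we obtain

$$p_{j+2}\ge cp_{j+1}\min(1,\sigma_{j+1}/\sigma_j),\qquad P(-z\le X_j<0)\le\frac{Cz\,p_{j+2}}{\min(\sigma_j,\sigma_{j+1})}. \tag{13}$$

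The first inequality yields by induction $p_{j+1}\ge c^2\varepsilon^{2^{-j}}p_j$ whenever $p_j\ge\nu^{30}$. Indeed, either $p_{j-1}\le p_j$ or the hypothesis applies at j − 1. In both cases the negligible terms are absorbed. This proves (a) and the bound on $V_{j_0}$.

When $y\ge-\sigma_j$, the conditional second moment of the overshoot is at most $C\sigma_j^2$. This gives (b) if $p_{j+1}\ge\nu^{30}$. Otherwise $p_j\le C\nu^{30}$ by (a). The bound by the last increment then gives $E_jX_j^2\le Cp_j\sqrt{p_{j+1}}+Cp_j^2\log(1/p_j)$, and (b) follows again.

In case (c), the second moment bound and (13) show that half of the flips have $c_K\sigma_j\le|X_j|\le C\sigma_j$. Since $\sigma_j\le C\sqrt{v_j}$, this proves (c). ∎

**Lemma 4.3.** *Let Γ(x) be the sum of $r_j^{3/2}$ over j ≥ j₀ with $\nu^7\le v_j\le x^2$. For $\nu^{3/2}\le x\le\varepsilon^2$,*

$$\Gamma(x)\le Cx\big(\varepsilon^{-2}+\log^C(1/x)\big). \tag{14}$$

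*Proof.* Apply (11) with t = ∞ and with k the last index such that $V_k\ge\nu^{20}$. Since $P(X_\infty^{(k)}<0)\le V_k$, (12) gives $f_\infty^{(k)}\le\nu^9$ on (−∞, 0]. Subtracting (11) at 0 and at −x, for ν⁴ ≤ x ≤ ε², we get

$$\sum_{j<k}E_j\frac{g_{W_j^\infty}(Y_j^\infty+x)-g_{W_j^\infty}(Y_j^\infty)}{x}=-\bar q'(0)+O(x).$$

We now replace $(W_j^\infty,Y_j^\infty)$ by $(v_j,X_j)$. Consider the difference quotient minus its value at x = 0. Its derivatives in Y and W are at most $CW^{-3/2}\mu$ and $CW^{-2}\mu$, where μ = min(1, x/√W). By lemma 3.3, the replacement changes the sum by a constant ≺ √ε, plus an error at most

$$\sum_jp_{j+1}L_j^CV_j^{-1/2}\min(1,x/\sqrt{v_j})\le x\log^C(1/x).$$

For o ≥ 0 we have the exact formula

$$g_1(o-x)-g_1(o)-xo\,g_1(o)e^{-x^2/2}+g_1(0)-g_1(x)=g_1(o)e^{-x^2/2}(e^{xo}-1-xo)+(g_1(0)-g_1(o))(1-e^{-x^2/2}).$$

Its right side lies between 0 and C min(1, o²) min(1, x²). We rescale it and put $o=|X_j|$.

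The function $g_v(0)-g_v(x)$ decreases in v, its integral over v > 0 equals x, and $4\alpha p_{j+1}=v_j-v_{j+1}$. Comparing the sum with this integral gives

$$\sum_{j<k}S_je^{-x^2/2v_j}+d(x)=\kappa_0+O(x\log^C(1/x)), \tag{15}$$

where κ₀ ≤ 2 does not depend on x, and d(x) ≥ 0. For $x\ge\nu^{3/2}$, lemma 4.2(a, b) bounds the defect d by

$$d(x)\le Cx\varepsilon^{-1.6}+CD(x),\qquad D(x)=\sum_{j\ge j_0,\ v_j\ge\nu^7}r_j^2\min\Big(\frac x{\sqrt{v_j}},\frac{\sqrt{v_j}}x\Big).$$

The first term covers the indices j < j₀, those with $v_j<\nu^7$, the ν¹⁵ term in (b), and the two tails of the integral.

Choose K so large that $p_{j+2}>Kp_{j+1}$ implies $r_{j+2}\ge4r_j$ when $p_j\ge\nu^{29}$. Since r ≤ C, a chain j, j + 2, … of such indices ends at some j′ to which lemma 4.2(c) applies. The sum of the $r_i$ along the chain is bounded, so $V_{j'}\ge cV_j$. The indices with $p_j<\nu^{29}$ contribute at most ν¹⁰ to Γ. Therefore

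$$\Gamma(x)\le\nu^{10}+C\sum_{c\nu^7\le v_j\le x^2}S_j .$$

Equation (15) at ν⁴ now gives Γ(∞) ≤ C. Subtracting (15) at x from (15) at ν⁴, and using d(ν⁴) ≥ 0, gives

$$\Gamma(x)\le Cx\big(\varepsilon^{-1.6}+\log^C(1/x)\big)+CD(x). \tag{16}$$

The sum of D over dyadic values of x is bounded. So for any small absolute δ there is $x_0\in[c_\delta\varepsilon^2,\varepsilon^2]$ with $\Gamma(x_0)\le\delta^{3/2}$. All terms of Γ(x₀) then have $r_j\le\delta$. For x ≤ x₀,

$$D(x)\le Cx/x_0+C\sqrt\delta\sum_{i\ge0}2^{-i}\,\Gamma(\min(2^ix,x_0)).$$

Divide (16) by $(x/\varepsilon^2)^{0.9}$ and take the supremum over $[\nu^{3/2},x_0]$. For small δ the last sum is absorbed, so $\Gamma(x)\le C(x/\varepsilon^2)^{0.9}$. The corresponding sum of the $r_j^2$ is at most $\Gamma(x)^{4/3}\le C(x/\varepsilon^2)^{1.2}$. Hence D(x) ≤ Cx/ε², and (16) gives (14). ∎

In particular, if $\nu\le V_l\le\varepsilon^{100}$, then

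$$\max_{j\ge l}p_j\le V_l^{1.3},\qquad \sum_{\nu^7\le v_j\le v_l}r_j^2\le V_l^{0.6}. \tag{17}$$

## 5. A lower bound for the flip rate

We now use the even part of (11), in which the overshoots have a favourable sign.

**Lemma 5.1.** *Let t ≥ 1, $V_t\ge\nu$ and |x| ≤ γ/2. Then*

$$\tfrac12\big(f_t(x)+f_t(-x)\big)-f_t(0)\le x^2+\sum_{j<t}p_{j+1}\big(g_{W_j^t}(0)-g_{W_j^t}(x)\big). \tag{18}$$

*At scale $V_t$ we also have $f_t(x)\prec\sqrt{V_t}+|x|$.*

*Proof.* By (10), $p_t\ge\nu^3$, so lemma 4.1 applies. The bound $g_W(Y+x)+g_W(Y-x)\ge2g_W(Y)e^{-x^2/2W}$ gives (18).

The modulus of the left side of (18) is at most $x^2+C\sum_jp_{j+1}\min(W^{-1/2},x^2W^{-3/2})\le C|x|/\alpha$, where $W=W_j^t$. By lemma 3.3(c), $P(|X_t|\le\sqrt{v_t})\le CV_t$. Together these bound $f_t(0)$, and then $f_t(x)$. ∎

The next lemma identifies the leading correction to the Brownian variance. Put

$$\omega(w)=4\alpha w+\frac{8}{3\alpha\sqrt{2\pi}}(4\alpha w)^{3/2}.$$

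**Lemma 5.2.** *Let θ ∈ {1/25, 1/200} and $\nu\le U=V_k\le\varepsilon^{200}$. Let l be the first index with $V_l\le U^{1-\theta}$. There is an $\mathcal F_l$-measurable Ξ such that, at scale U and for all k ≤ j ≤ t ≤ ∞,*

$$E\big|E(s_t-s_j\mid\mathcal F_l)-w(j,t)\,\Xi\big|\prec U^{1+\theta}, \tag{19}$$

$$W_j^t-\omega(w(j,t))\prec U^{3/2+\theta}. \tag{20}$$

*Proof.* Take the Brownian motion of lemma 3.3(c) from time l. Put $\tau_j=v_l-v_j$, and let τ be the first time that $X_l+B\le0$.

By (17), outside a negligible event the approximation error and the oscillation of B during any one step are below $V_l^{0.6}$. So the events "no flip in (l, j]" and $\{\tau>\tau_j\}$ can then differ only if $|X_l+\min_{[0,\tau_j]}B|\le2V_l^{0.6}$. By lemma 5.1, this has probability $\prec V_l^{1.1}\le U^{1+\theta}$.

Put $H(x)=xg_{v_l}(x)/v_l$ for $0<x\le L\sqrt{v_l}$, and H = 0 elsewhere. For such x and $0<y\le L\sqrt{v_k}$, the density of the killed Brownian motion is

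$$g_{\tau_j}(y-x)-g_{\tau_j}(y+x)=2yH(x)\big(1+O(L^CU^\theta)\big).$$

Larger x or y contribute negligibly below. Lemma 5.1 gives $EH(X_l)\prec1$. Let $T=\tau_t-\tau_j=4\alpha w(j,t)$. With the same relative error, the reflection principle gives

$$P(\tau_j<\tau\le\tau_t\mid\mathcal F_l)\simeq H(X_l)\int_0^\infty4y\,\Phi(-y/\sqrt T)\,dy=H(X_l)\,T,$$

$$E\big[X_l+B(\tau_j);\ \tau_j<\tau\le\tau_t\mid\mathcal F_l\big]\simeq H(X_l)\,\frac{8\,T^{3/2}}{3\sqrt{2\pi}}.$$

The first formula proves (19) with $\Xi=-8\alpha s_lH(X_l)$. For j = k and t = ∞ it also gives $4\alpha EH(X_l)-1\prec U^\theta$.

Let $\Delta=s_t-s_j$. By (6), (7) and lemma 3.3(a),

$$W_j^t=T+2E[\Delta(\varphi_t-\varphi_j)]+O(L^CU^2).$$

Up to an error $\prec U^{3/2+\theta}$, the expectation equals $-2E[B(\tau_t)-B(\tau_j);\ \tau_j<\tau\le\tau_t]$. By optional stopping this is $2E[X_l+B(\tau_j);\ \tau_j<\tau\le\tau_t]$. The second formula now gives (20). ∎

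Put $\Delta_k=s_\infty-s_k$ and $\pi_k=\Delta_k/V_k$. Take θ = 1/200, with k and l as in lemma 5.2, and let k′ > k satisfy $V_{k'}\ge cV_k$. For $\pi=\pi_k-\pi_{k'}$ we claim that, at scale $V_k$,

$$|E\pi|+\|P_l\pi\|+\|\Pi_l\pi\|+\|(\zeta^{-1}\Pi\pi)_{\le l}\|\prec V_k^{1/200}. \tag{21}$$

Indeed, Ξ cancels in (19), so $E|E(\pi\mid\mathcal F_l)|\prec V_k^{1/200}$. On $A_l$, outside a negligible event, a unit vector in the range of $P_l$ or $\Pi_l$ agrees with an $\mathcal F_l$-measurable function that is ≺ 1. This bounds the first three terms.

For the fourth, put $F=\zeta^{-1}\Pi\pi$, so that ‖F‖ ≺ 1. We have $F_{\le l}=P_lF-P_l(F-F_{\le l})$ and $\|P_lF\|=\|\Pi_l\pi\|$. The function $F-F_{\le l}$ is supported on $A_l$, so by lemma 3.2 its projection has norm $\prec\sqrt{V_l}$. This proves (21).

The errors in (21) are summable over dyadic scales. This gives the following estimates, which contain logarithms of $V_j$ only, however small $V_n$ may be.

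**Lemma 5.3.** *Suppose that n < ∞, and let $V=V_n$ and $V_j>2V$. Put $\eta_j=V_j^{1/300}$ if $V_j\le\varepsilon^{200}$, and $\eta_j=1$ otherwise. At scale $V_j$,*

$$\|\Pi_j(\varphi_\infty-\varphi_n)\|+\|(O_\infty-O_n)_{\le j+1}\|\prec V, \tag{22}$$

$$W_j^\infty-W_j^n-\big[\omega(V_j)-\omega(V_j-V)\big]\prec\eta_jV\sqrt{V_j}. \tag{23}$$

*Proof.* Below, k is the first index at which $V_k$ falls to a stated level, or n if that comes earlier. We pass from k to n along indices at which V falls by a factor between 2 and C, except possibly at the last step. Lemma 4.2(a) makes this possible.

For (22) use the level $\min(V_j^2,\varepsilon^{200})$. By (7) and lemmas 3.2 and 3.3, $\|\Pi_j\varphi(\pi_k)\|+\|(\zeta^{-1}\Pi\pi_k)_{\le j+1}\|\le L_j^C$. Summing (21) extends this bound from $\pi_k$ to $\pi_n$.

For (23) put $\Psi(k)=(W_j^\infty-W_j^k)/V_k$. Then

$$\Psi(k)=2\langle(1-\Pi_j)\varphi(\Delta_j),\varphi(\pi_k)\rangle-V_k\|(1-\Pi_j)\varphi(\pi_k)\|^2 .$$

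For j ≤ l ≤ k write $\Delta_j=(s_l-s_j)+\Delta_l$. Suppose that $V_l\le V_k^{1/2}$, so that $\langle\Delta_l,\Delta_k\rangle-4V_k$ is negligible at scale $V_k$. Then (6), (7) and lemma 3.3(a) give

$$\Psi(k)=4\alpha+2\langle(1-\Pi_j)(\varphi_l-\varphi_j),\Pi_l\varphi(\pi_k)\rangle+O\big(L_k^CV_l/\sqrt{V_k}\big). \tag{24}$$

Apply (24) to k and k′ with the same l as in (21). Provided that l ≥ j,

$$|\Psi(k)-\Psi(k')|\le L_k^C\big(\sqrt{V_j}\,V_k^{0.005}+V_k^{0.495}\big). \tag{25}$$

If $V_j\le\varepsilon^{200}$, use the level $V_j^{1.02}$. By (20) with θ = 1/25, Ψ(k) equals $[\omega(V_j)-\omega(V_j-V_k)]/V_k$ up to an error $\prec V_j^{0.52}$. If k < n, this quotient changes by $\prec V_j^{0.52}$ when $V_k$ is replaced by V, and the sum of (25) is $\prec V_j^{0.504}$. This proves (23) in this case.

If $V_j>\varepsilon^{200}$, use the level ε⁴⁰⁰. Equation (24) with l = k gives $\Psi(k)-4\alpha\prec\sqrt{V_j}$. The sum of (25) obeys the same bound, and so does ω′ − 4α on $[0,V_j]$. ∎

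**Lemma 5.4.** *We have n = ∞.*

*Proof.* Suppose that n < ∞. Put $V=V_n$, $v=v_n$ and $L=L_n$. It suffices to prove

$$f_n(0)\ge\varepsilon^{-1/3}V. \tag{26}$$

Indeed, (10) gives $p_n\ge(V/L)^2$, so $W_{n-1}^n\ge c\alpha V^2/L^2$. Then (12) with λ = L yields $p_{n+1}\ge c\sqrt\alpha\,\varepsilon^{-1/3}V^2/L^2$, which contradicts (10).

Let c₀ be a small absolute constant.

*Case 1: $L\le\varepsilon^{-c_0}$.* All the factors $L^C$ that occur are then at most $\varepsilon^{-1/10}$. In (18) replace $W_j^n$ by 4αw(j, n), at a cost ≺ x², and bound the sum by an integral. Since

$$\int_0^{v_0}\big(g_y(0)-g_y(x)\big)\,dy\le|x|-cx^2/\sqrt{v_0}\qquad(x^2\le v_0),$$

we obtain in this range

$$\tfrac12\big(f_n(x)+f_n(-x)\big)\le f_n(0)+\frac{|x|}{4\alpha}-\frac{x^2}{\sqrt\varepsilon}. \tag{27}$$

Let $e=L^CV$ be the error in lemma 3.3(c). Put $\chi(x)=2\Phi(-(|x|-e)^+/\sqrt v)$ for |x| ≤ L√v, and χ = 0 elsewhere. Since V ≤ V₁, (27) holds on the support of χ. By the reflection principle, $V\le p_{n+1}+E\chi(X_n)$ up to a negligible term. Moreover

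$$\int\chi\le C\sqrt v,\qquad\int|x|\chi\le v+Ce\sqrt v,\qquad\int x^2\chi\ge cv^{3/2}.$$

Integrate (27) against χ. The term v/4α = V cancels, and $p_{n+1}\le V^2$. What remains is $f_n(0)\ge c\varepsilon^{-1/2}v-L^CV$, which gives (26).

*Case 2: $L>\varepsilon^{-c_0}$.* Now V is smaller than any fixed power of ε. Let k be the last index with $V_k\ge V^3$. We compare (11) at x = 0 for $f_n$ and for $f_\infty^{(k)}\ge0$.

First, the two values of $\bar q(0)$ differ by at most $\alpha^{-C}V$. For $q_t$ this follows from (22) and (23) at j = 0, which control its mean and variance. In the sum containing $\tilde Y$, the terms with $V_j\le2V$ are negligible at scale V. For $V_j>2V$, both values of $\tilde Y_j^t$ exceed γ outside an event negligible at scale $V_j$. By (22), (23) and the Cauchy–Schwarz inequality, the jth difference is V times a negligible quantity, hence at most $Vp_{j+1}$. Therefore

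$$f_n(0)\ge\sum_{j<k}E_j\,g_{W_j^\infty}(Y_j^\infty)-\sum_{j<n}E_j\,g_{W_j^n}(Y_j^n)-\alpha^{-C}V. \tag{28}$$

Put $b(w)=g_{\omega(w)}(0)$, a convex decreasing function. Let l be the first index with $V_l\le2V$.

*Terms with j ≥ l.* For t ∈ {n, ∞} and w = w(j, t), lemma 3.3(a) and (20) give

$$g_{W_j^t}(0)-b(w)\prec\min(1,V^{1.53}w^{-3/2}).$$

The sum of these errors, with weights $p_{j+1}$, is $\prec V^{1.02}$.

In the second sum of (28) use $g_W(Y)\le g_W(0)$ and the monotonicity of b. In the first sum use $g_W(0)-g_W(Y)\le CW^{-3/2}\min(Y^2,W)$. By lemmas 3.3(b) and 4.2(b) and by (17), this loss and the error of the Riemann sum are together $\prec V^{1.1}$. So the terms with j ≥ l contribute to (28) at least

$$\int_0^{V_l}b-\int_0^{V_l-V}b-V=\int_{V_l-V}^{V_l}b\;-V. \tag{29}$$

*Terms with j < l.* We work at scale $V_j$, where $p_{j+1}\ge V_j^3$. Lemma 3.2 and (22) give $E_j|Y_j^\infty-Y_j^n|\prec Vp_{j+1}$. If $V_j\le\varepsilon^{200}$, then by (17) both means are $\prec V_j^{0.65}$ on $\{X_j<0\}$, outside a negligible event. Since $|g_W'(y)|\le C\min(W^{-1},|y|W^{-3/2})$, replacing $Y_j^\infty$ by $Y_j^n$ costs $\prec Vp_{j+1}\eta_j/V_j$.

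By (23), $W_j^\infty\ge W_j^n$. The derivative $-\partial_Wg_W(y)$ is largest at y = 0. With (20), (23) and lemma 3.3(a), this gives

$$g_{W_j^n}(y)-g_{W_j^\infty}(y)\le g_{W_j^n}(0)-g_{W_j^\infty}(0)=\big[b(V_j-V)-b(V_j)\big]\big(1+O(L_j^C\eta_j\sqrt{V_j})\big).$$

The total of both errors is at most $V\sum_jp_{j+1}L_j^C\eta_j/V_j\le\alpha^{-C}V$. By convexity, b(w − V) − b(w) decreases in w. So the terms with j < l contribute at least

$$-\int_{V_l}^{V_0}\big[b(w-V)-b(w)\big]dw-\alpha^{-C}V=\int_{V_0-V}^{V_0}b-\int_{V_l-V}^{V_l}b-\alpha^{-C}V. \tag{30}$$

The integrals near $V_l$ in (29) and (30) cancel. Hence $f_n(0)\ge V(b(V_0)-\alpha^{-C})$. Since $b(V_0)\ge c\varepsilon^{-1/2}$, this proves (26). ∎

*Proof of the theorem.* Lemma 5.4 is the asserted bound on $p_{t+1}$. It gives $1/V_{j+1}-1/V_j\ge L_j^{-2}$, so $V_t\le L_t^2/t$. Either $V_t\le1/t$ or $L_t\le\log t$, and the upper bound in (2) follows.

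Since n = ∞, the number ν is now arbitrary. For large t let k be the last index with $V_k\ge2V_t$. Then $V_k\le CV_t$ and $\sum_{k<j\le t}r_j\ge\frac12$. Hölder's inequality and (14) give

$$\tfrac12\le t^{1/3}\,\Gamma(\sqrt{v_k})^{2/3}\le\big(C\varepsilon^{-4}\,tV_tL_t^C\big)^{1/3}.$$

This proves the lower bound in (2). The bounds on $Q_t$ follow from (9).

Finally, $m_t-m_\infty=-V_tE\pi_t\le2V_t$. The first flip of a neuron always goes from +1 to −1. So (9) shows that $E\pi_t+2$ is negligible at scale ε as long as $V_t\ge\varepsilon^{201}$. Below the level ε²⁰⁰, summing (21) shows that $E\pi_t$ changes by at most $\varepsilon\log^C(1/\varepsilon)$. Thus $E\pi_t\le-1$ for all t. ∎

## 6. Conclusion

For the network (1) at small load, the theorem answers both long-time questions of [3]. The main overlap converges, and its distance from the limit is $t^{-1+o(1)}$. In the limiting process each neuron flips only finitely many times. The time of its last flip has finite moments of every order below one, and infinite moments of every order above one.

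This slow relaxation takes place although the network never leaves an $e^{-c/\alpha}$-neighbourhood of the pattern. The amplitude is correspondingly small, so the law would be hard to see in simulations at small α.

The self-coupling is essential in (9) and in lemma 4.1: it moves a neuron that has just flipped far from its threshold. At γ = 0, the case treated in [3], repeated flips can no longer be neglected, and we make no claim about the exponent.

The smallness of α is essential in (26), where b(V₀) must exceed the memory terms. We have not treated larger loads, noisy initial states, or times that grow with N. We also do not know whether the logarithms in (2) can be removed.

## References

[1] Little W A 1974 *Math. Biosci.* **19** 101; Hopfield J J 1982 *Proc. Natl Acad. Sci. USA* **79** 2554

[2] Gardner E, Derrida B and Mottishaw P 1987 *J. Physique* **48** 741

[3] Patrick A E and Zagrebnov V A 1991 *J. Phys. A: Math. Gen.* **24** 3413

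[4] Bollé D, Jongen G and Shim G M 1998 *J. Stat. Phys.* **91** 125

[5] Coolen A C C 2001 Statistical mechanics of recurrent neural networks II: dynamics, in *Handbook of Biological Physics* vol 4 (Amsterdam: Elsevier)

[6] Komlós J and Paturi R 1988 *Neural Networks* **1** 239

[7] Hq S S, Chakraborti A and Sen P 2026 Persistence in zero temperature dynamics in the Hopfield model, arXiv:2612.22607

[8] Pázmándi F, Zaránd G and Zimányi G T 1999 *Phys. Rev. Lett.* **83** 1034

[9] Yan L, Baity-Jesi M, Müller M and Wyart M 2015 Dynamics and correlations among soft excitations in marginally stable glasses, arXiv:1501.03017

[10] Eastham P R, Blythe R A, Bray A J and Moore M A 2006 Mechanism for the failure of the Edwards hypothesis in the SK spin glass, arXiv:cond-mat/0601402

[11] Huang B and Sellke M 2025 Strong low degree hardness for stable local optima in spin glasses, arXiv:2501.06427

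[12] Sollich P, Olivier J and Bresch D 2017 *J. Phys. A: Math. Theor.* **50** 165002

[13] Fontanari J F and Köberle R 1988 *J. Physique* **49** 13

[14] Wang T, Zhong X and Fan Z 2022 Universality of approximate message passing algorithms and tensor networks, arXiv:2206.13037

[15] Celentano M, Montanari A and Wu Y 2020 The estimation error of general first order methods, *Proc. Conference on Learning Theory*

[16] Ledoux M and Talagrand M 1991 *Probability in Banach Spaces* (Berlin: Springer)

[17] Fortet R 1943 *J. Math. Pures Appl.* **22** 177
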